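# A SHORT PROOF OF THE ERROR EXPANSION FOR AVERAGED SHIFTED HISTOGRAMS, WITH A CORRECTED REMAINDER

Claude

*Autonomous unpublished manuscript*

We give a short proof of Scott's expansion of the integrated mean squared error of the univariate averaged shifted histogram, under his assumption that the density has a square integrable third derivative. The proof rests on an orthogonal splitting of the bias and an exact identity on one bin. It also shows that the published formula omits a small term depending on the position of the mesh. That term falls within the published remainder if the density has a square integrable fourth derivative or the shifts are fine enough, but an example shows that it need not do so in general. The coefficients and the asymptotically optimal parameters are unaffected.

*Key words and phrases.* Density estimation, averaged shifted histogram, frequency polygon, integrated mean squared error, orthogonal projection.

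## 1. Introduction.

The averaged shifted histogram (ASH) of Scott (1985) is the mean of $m$ histograms of bin width $h$ whose meshes are offset by multiples of $\delta=h/m$. Theorem 1 of that paper expands its integrated mean squared error (IMSE) through order $h^4$, with the dependence on $m$ explicit. Below we derive this expansion from first principles, determine when its remainder is valid, and apply the same steps to the frequency polygon of the ASH.

1.1 *Motivation for a new proof.* Scott expands the mean of the estimator to third order at each point, squares the bias, approximates four resulting integrals on each bin, and recombines them by parts. The variance is found from multinomial covariances and a quadrature rule. The remainders are referred to a separate theorem on kernel estimators, whose proof needs two modifications that are only outlined.

Three observations replace this work. First, the bias is the sum of a smoothing error and a binning error, and these are orthogonal, so there are no cross terms. Second, the binning error on a bin satisfies an exact identity, so no third-order Taylor term is ever computed. Third, every observation contributes a function with the same $L_2$ norm, so the variance needs neither covariances nor quadrature.

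One qualification is necessary. As printed, with remainder $O(h/n+h^5)$ and only $f'''\in L_2$ assumed, Scott's formula is false for some densities when $m$ is held fixed (Section 5). We keep his hypotheses and his remainder and prove the formula with one explicit additional term $\Delta=o(\delta^4)$. The printed formula is then true exactly when $\Delta=O(h/n+h^5)$, so every case in which it holds is covered.

1.2 *Background.* The individual tools are classical. Freedman and Diaconis (1981) studied the histogram in $L_2$ through bin averages and a double integral of $f'(s)f'(t)$. That integral is the uniform case of the covariance formula of Hoeffding (1940). The refinement we use is the first step of the variance expansion of Papathanasiou (1988); see Ernst, Reinert and Swan (2019). We derive what we need in a few lines. Integrating the variance before approximating it is standard for kernel estimators; see, for example, Marron and Wand (1992).

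Jones (1989) studied the effect of discretizing and interpolating kernel estimates. Blu and Unser (1999, 2004) gave Fourier formulas for approximation and estimation errors averaged over the position of the mesh. Such averaging removes $\Delta$, whereas Scott's theorem concerns a fixed mesh. Hjort (1986) is described in Hjort (2026) as improving Scott's results; we have not seen that report.

## 2. The averaged shifted histogram.

2.1 *Construction.* Let $t_k=t_0+k\delta$ and $I_k=[t_{k-1},t_k)$, and let $n_k$ count the points of a random sample of size $n$ from $f$ that lie in $I_k$. The ASH is

$$\hat f(x)=\frac1{n\delta}\sum_{|i|<m}a_i\,n_{k+i},\qquad x\in I_k,\qquad a_i=\frac{m-|i|}{m^2}. \tag{2.1}$$

The weights $a_i$ form the distribution of the difference of two independent uniform variables on $\{1,\dots,m\}$. They have mean zero, and

$$\sum i^2a_i=\frac{m^2-1}{6},\qquad \sum a_i^2=\frac{2m^2+1}{3m^3}. \tag{2.2}$$

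By $m=\infty$ we mean the kernel estimator with the triangle kernel $(1-|t|)_+$ and bandwidth $h$, and we then put $\delta=0$. For fixed $h$ it is the $L_2$ limit of (2.1), uniformly in the data.

2.2 *Regularity conditions.* Write $\|\phi\|$ for the $L_2$ norm and $R(\phi)=\|\phi\|^2$. We assume Scott's condition

(C2): $f''$ is absolutely continuous and $f'''\in L_2$.

Then $f,f',f''\in L_2$ as well (see the Appendix). Throughout, $0<h\le1$, and the constants in $O(\cdot)$ depend only on $f$, not on $n$, $h$, $m$ or $t_0$.

Let $P\phi$ be the step function equal on each $I_k$ to the mean of $\phi$ there. Thus $P$ is an orthogonal projection. We use three routine estimates.

If $S$ is a random variable with mean zero and $|S|\le h$, Taylor's formula with integral remainder and Minkowski's inequality give

$$\big\|Ef(\cdot+S)-f-\tfrac12\operatorname{Var}(S)f''\big\|\le \tfrac16h^3\|f'''\|. \tag{2.3}$$

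An absolutely continuous $\phi$ varies on $I_k$ by at most $\int_{I_k}|\phi'|$. By the Cauchy–Schwarz inequality,

$$\|\phi-P\phi\|\le\delta\|\phi'\|. \tag{2.4}$$

The same bound on the variation, applied to $\phi=(f'')^2$, shows that for any points $\xi_k\in[t_{k-1},t_k]$,

$$\Big|\sum_k\delta f''(\xi_k)^2-R(f'')\Big|\le 2\delta\int|f''f'''|=O(\delta). \tag{2.5}$$

## 3. Integrated mean squared error of the averaged shifted histogram.

The terms of Scott's expansion that depend on $h$ and $m$ are

$$A(h,m)=\frac{2}{3nh}\Big(1+\frac1{2m^2}\Big)+\frac{h^2}{12m^2}R(f')+\frac{h^4}{144}\Big(1-\frac2{m^2}+\frac3{5m^4}\Big)R(f'').$$

Let $q(x)=\frac12(x-t_{k-1})(t_k-x)$ for $x\in I_k$. This periodic function has mean $\delta^2/12$. Define the *mesh term*

$$\Delta=\int_{-\infty}^\infty\Big(q(x)-\frac{\delta^2}{12}\Big)f'(x)^2\,dx,$$

with $\Delta=0$ when $m=\infty$.

**THEOREM 1.** *Let the density $f$ satisfy* (C2).

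(i) *Uniformly in $n\ge1$, $0<h\le1$, $1\le m\le\infty$ and $t_0$,*

$$\mathrm{IMSE}=A(h,m)-\frac1nR(f)+\Delta+O\Big(\frac hn+h^5\Big). \tag{3.1}$$

(ii) *Always $\Delta=O(\delta^4)$, and $\Delta=o(\delta^4)$ as $\delta\to0$. If also $f'''$ is absolutely continuous and $f^{(4)}\in L_2$, then $\Delta=O(\delta^5)$.*

(iii) *There is an $h_0>0$ such that, for large $n$, both $A$ and $A+\Delta$ are minimized over $0<h\le h_0$, $1\le m\le\infty$ by $m=\infty$ and the triangle kernel bandwidth $h^*=\{24/(nR(f''))\}^{1/5}$. This choice also minimizes the IMSE over the same range, up to $O(1/n)$.*

Scott's formula is (3.1) without $\Delta$. By (ii), it holds whenever $f$ has the extra derivative. It holds under (C2) alone whenever $\delta^4=O(h/n+h^5)$, for instance if $m\ge h^{-1/4}$, or if $\delta^2=O(1/(nh))$, so that the binning bias is at most of the order of the variance. Some bound on $h$ is implicit in his version of (iii), since $A(h,1)\to-\infty$ as $h\to\infty$.

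We prove (i) in Sections 3.1 and 3.2. It suffices to treat finite $m$, since the case $m=\infty$ follows on passing to the limit.

3.1 *Bias.* Put $Wf(x)=\sum a_if(x+i\delta)$. Taking expectations in (2.1) gives $E\hat f=PWf$. Hence $E\hat f-f=P(Wf-f)-(f-Pf)$, and the two parts are orthogonal:

$$\|E\hat f-f\|^2=\|P(Wf-f)\|^2+\|f-Pf\|^2. \tag{3.2}$$

For the first part, use (2.3) with $S=i\delta$ chosen with probability $a_i$, so that $\operatorname{Var}S=(h^2-\delta^2)/6$. Apply $P$, and replace $Pf''$ by $f''$ using (2.4). This shows that $P(Wf-f)$ is within $O(h^3)$ of $(h^2-\delta^2)f''/12$ in $L_2$. Therefore

$$\|P(Wf-f)\|^2=\frac{(h^2-\delta^2)^2}{144}R(f'')+O(h^5). \tag{3.3}$$

For the second part, consider one bin, translated to $[0,\delta]$. With all variables ranging over this bin,

$$\int(f-Pf)^2=\frac1\delta\iint_{x<y}\{f(y)-f(x)\}^2\,dx\,dy=\frac1\delta\iint_{s<t}s(\delta-t)\,2f'(s)f'(t)\,ds\,dt.$$

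The last step writes $f(y)-f(x)=\int_x^yf'$ and notes that the pairs $(x,y)$ with $x<s$ and $y>t$ fill an area $s(\delta-t)$. Now substitute

$$2f'(s)f'(t)=f'(s)^2+f'(t)^2-\{f'(t)-f'(s)\}^2.$$

The first two terms give $f'(x)^2$ the total weight $\{x(\delta-x)^2+x^2(\delta-x)\}/(2\delta)=q(x)$. The last square is $(t-s)^2$ times a value taken on the bin by the continuous function $(f'')^2$, and

$$\frac1\delta\iint_{s<t}s(\delta-t)(t-s)^2\,ds\,dt=\frac1{6\delta}\int_0^\delta u^2(\delta-u)^3\,du=\frac{\delta^5}{360}.$$

By the intermediate value theorem there is therefore a point $\xi_k\in[t_{k-1},t_k]$ for which, exactly,

$$\int_{I_k}(f-Pf)^2=\int_{I_k}q\,(f')^2-\frac{\delta^5}{360}f''(\xi_k)^2. \tag{3.4}$$

Summing over $k$ and using (2.5),

$$\|f-Pf\|^2=\frac{\delta^2}{12}R(f')+\Delta-\frac{\delta^4}{360}R(f'')+O(\delta^5). \tag{3.5}$$

Equations (3.3) and (3.5) give the bias terms of (3.1), because

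$$\frac{(h^2-\delta^2)^2}{144}-\frac{\delta^4}{360}=\frac{h^4}{144}\Big(1-\frac2{m^2}+\frac3{5m^4}\Big).$$

3.2 *Integrated variance.* The ASH is the mean of $n$ independent, identically distributed random step functions, one for each observation. Wherever the observation falls, its step function has heights $a_i/\delta$ on bins of width $\delta$, and so has squared norm $\delta^{-1}\sum a_i^2$. By (2.2),

$$\int\operatorname{Var}\hat f=\frac{2}{3nh}\Big(1+\frac1{2m^2}\Big)-\frac1n\|E\hat f\|^2. \tag{3.6}$$

By (3.2), (3.3) and (2.4), $\|E\hat f-f\|=O(h)$, so $\|E\hat f\|^2=R(f)+O(h)$. Adding the integrated squared bias proves (i).

3.3 *Size of the mesh term.* Inserting the absolutely convergent Fourier series of $q$ gives

$$\Delta=-\frac{\delta^2}{2\pi^2}\sum_{j\ge1}\frac1{j^2}\int f'(x)^2\cos\frac{2\pi j(x-t_0)}{\delta}\,dx. \tag{3.7}$$

The function $(f')^2$ and its derivatives $2f'f''$ and $2(f'')^2+2f'f'''$ are integrable. Its Fourier transform at $\lambda$ is therefore $O(\lambda^{-2})$, and is $o(\lambda^{-2})$ as $\lambda\to\infty$ by the Riemann–Lebesgue lemma. Under the extra assumption in (ii), the third derivative $6f''f'''+2f'f^{(4)}$ is integrable too, and the transform is $O(\lambda^{-3})$. Taking $\lambda=2\pi j/\delta$ proves (ii).

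3.4 *Choice of parameters.* No density is affine, so $R(f')$ and $R(f'')$ are positive. For finite $m$,

$$A(h,m)-A(h,\infty)>\delta^2\Big\{\frac{R(f')}{12}-\frac{h^2R(f'')}{72}\Big\},\qquad \Delta=O(h^2\delta^2).$$

Thus for $h$ below some $h_0$, both $A(h,m)$ and $A(h,m)+\Delta$ exceed

$$A(h,\infty)=\frac2{3nh}+\frac{h^4}{144}R(f'').$$

This function is least at $h^*$, where its value is $A^*=5h^{*4}R(f'')/144$, and $h^*\le h_0$ for large $n$.

For the last assertion of (iii), (3.1) gives $\mathrm{IMSE}=A^*+O(1/n)$ at $(h^*,\infty)$. It also gives, for a constant $C$ and all $h\le h_0$ and $m$,

$$\mathrm{IMSE}\ge A(h,\infty)-Ch^5-C/n.$$

If $h\le2h^*$, the right side is at least $A^*-O(1/n)$. If $h>2h^*$, and $h_0$ has been chosen with $Ch_0\le R(f'')/288$, it is at least $h^4R(f'')/288-C/n\ge A^*-C/n$. Theorem 1 is proved. ∎

## 4. Frequency polygon of the ASH.

The same steps give Scott's second theorem, this time exactly as printed. Let $L$ denote linear interpolation at the bin midpoints, and let $\hat g=L\hat f$.

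We have $E\hat g=Lu$, where $u=Ef(\cdot+S+U)$, $S$ is as in Section 3.1, and $U$ is independent of $S$ and uniform on $[-\delta/2,\delta/2]$. By (2.3), $u-f$ is within $O(h^3)$ of $bf''$ in $L_2$, where $b=(2h^2-\delta^2)/24$.

Put $\tilde q(x)=q(x+\delta/2)$. The error formula for linear interpolation reads $Lu(x)-u(x)=\tilde q(x)u''(\xi)$, with $\xi$ in the same interval between midpoints as $x$. As in (2.4), replacing $u''(\xi)$ by $u''(x)$ costs at most $\delta\|u'''\|\le\delta\|f'''\|$ in $L_2$. Also $\|u''-f''\|\le h\|f'''\|$, and $0\le\tilde q\le\delta^2/8$. Hence

$$\|E\hat g-f-(b+\tilde q)f''\|=O(h^3).$$

Over a period, $\tilde q$ has mean $\delta^2/12$ and variance $\delta^4/720$. The mean value theorem on each interval between midpoints, followed by (2.5) for these intervals, gives

$$\|E\hat g-f\|^2=\Big\{\Big(b+\frac{\delta^2}{12}\Big)^2+\frac{\delta^4}{720}\Big\}R(f'')+O(h^5).$$

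Each observation contributes to $n\hat g$ a triangle of height $1/h$ and half-width $h$, whose squared norm is $2/(3h)$. Arguing as for (3.6), we obtain the following.

**THEOREM 2.** *Under* (C2), *uniformly in $n\ge1$, $0<h\le1$, $m\ge1$ and $t_0$, the estimator $\hat g$ has*

$$\mathrm{IMSE}=\frac2{3nh}-\frac1nR(f)+\frac{h^4}{144}\Big(1+\frac1{m^2}+\frac9{20m^4}\Big)R(f'')+O\Big(\frac hn+h^5\Big).$$

## 5. An example.

We show that $\Delta$ cannot be dropped from (3.1) under (C2). Let $g$ be the $N(1,1)$ density, let $\gamma_a(x)=x_+^{a-1}e^{-x}/\Gamma(a)$, and take

$$f=\tfrac12(g+\gamma_{15/4}).$$

The only singularity of $f'''$ is of order $x^{-1/4}$ as $x\downarrow0$, so (C2) holds. Since $\gamma_{15/4}'=\gamma_{11/4}-\gamma_{15/4}$, we can write $(f')^2=\frac12g'(0)\gamma_{11/4}+r$, where

$$4r=(g')^2+(\gamma_{15/4}')^2-2g'\gamma_{15/4}+2\{g'-g'(0)\}\gamma_{11/4}.$$

Each of the last three terms is $x_+^\beta$, with $\beta\ge11/4$, times a smooth function that decreases rapidly on $[0,\infty)$ together with its derivatives. So $r''$ is absolutely continuous and $r,\dots,r'''$ are integrable, and the Fourier transform of $r$ is $O(\lambda^{-3})$. The transform of $\gamma_{11/4}$ is $(1-i\lambda)^{-11/4}$. Therefore, as $\lambda\to\infty$,

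$$\int f'(x)^2\cos\lambda x\,dx=\tfrac12g'(0)\cos(11\pi/8)\,\lambda^{-11/4}+O(\lambda^{-3}),$$

and the leading coefficient is not zero. With $t_0=0$, equation (3.7) yields

$$\Delta=c\,\delta^{19/4}+O(\delta^5),\qquad c\ne0.$$

The same is true if a bin is centered at $0$, as in Section 3 of Scott's paper. The sum $\sum j^{-19/4}$ in $c$ is then replaced by $\sum(-1)^jj^{-19/4}$, which is also nonzero.

Now fix any finite $m$ and let $h=n^{-1/5}$. Then $|\Delta|$ is of exact order $n^{-19/20}$, whereas $h/n+h^5\le2/n$. By (3.1), the formula without $\Delta$ fails for this density.

## 6. Discussion and conclusions.

The proof accounts for the form of the coefficient $1-2/m^2+3/(5m^4)$. It is $(1-m^{-2})^2$, which comes from smoothing, less $2/(5m^4)$, which comes from binning. The dependence on the mesh, to the order considered, enters only through the binning error (3.5), and (3.7) shows that $\Delta$ averages to zero over $t_0$.

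The mesh term arises because the ASH has a bias component of order $\delta$. Its square must be evaluated to relative accuracy $\delta^3$ to reach a remainder $O(\delta^5)$, and (C2) does not always allow this. The frequency polygon has no such component and needs no correction. We have not treated the bivariate expansions in Scott's paper.

## APPENDIX

**LEMMA 1.** *If a density $f$ satisfies* (C2), *then $f,f',f''\in L_2$.*

**PROOF.** Taylor's formula gives $f(x+t)=\sum_{l=0}^2f^{(l)}(x)t^l/l!+\rho_t(x)$, with $\|\rho_t\|\le|t|^3\|f'''\|/6$. For $j=0,1,2$, choose a quadratic $\psi_j$ such that $\int_0^1\psi_j(t)\,t^l/l!\,dt$ equals $1$ for $l=j$ and $0$ for the other $l\le2$. Then

$$f^{(j)}(x)=\int_0^1\psi_j(t)f(x+t)\,dt-\int_0^1\psi_j(t)\rho_t(x)\,dt.$$

The first term is the convolution of $f\in L_1$ with an $L_2$ function, and so is in $L_2$. The second is in $L_2$ by Minkowski's inequality. ∎
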